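\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.25in,left=0.9in,right=0.9in]{geometry}
\usepackage[round]{natbib}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Exact minimum loss job routing to many parallel heterogeneous queues:\\ when an index policy is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the routing of Poisson traffic to $K$ heterogeneous exponential multiserver queues with finite buffers, so as to minimize job losses. Index policies for this problem have been regarded as heuristics. We give conditions under which one of them is exactly optimal for finite $K$. Suppose that buffer sizes and ratios of server speeds are bounded, that $K$ exceeds a threshold, and that the load is bounded away from one and avoids an explicit set of measure $O(K^{-1/2}\ln^{3/2}K)$. Then it is optimal to use a fastest idle server whenever one exists. Suppose also that a queue with faster servers never has less total service capacity, as is automatic for equal pool sizes. Then routing to the fastest of the queues with the shortest waiting line is optimal in every state, for every discount rate and for the average loss rate. The same holds for Ni\~no-Mora's second-order restless bandit index policy once the arrival rate exceeds a constant. An example shows that a jump in server speeds can make both policies suboptimal at loads a distance of order $K^{-1/2}$ from the corresponding critical load.
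\end{abstract}

\section{Introduction}
\label{s:intro}
This paper addresses the Markov decision process of \citet{nm12}. Jobs arrive at rate $\lambda$ and must be dispatched at once to one of $K$ queues. Queue $k$ has $m_k$ servers of speed $\mu_k$ and holds at most $n_k$ jobs. A job is lost when every queue is full, and the aim is to lose as few jobs as possible.

The difficult decision is between a short line at slow servers and a longer line at fast ones. In principle it depends on the state of all other queues, and the number of states is exponential in $K$. Large clusters are thus beyond the reach of numerical dynamic programming. For this reason \citet{nm12} designed a heuristic, the second-order \emph{restless bandit} (RB) index policy. He found it nearly optimal in experiments with three queues, and asked for a theoretical explanation, or for parameters at which it does badly.

We show that, in a broad class of large systems, the optimality gap of this policy is zero. The reason is specific to the loss objective. A routing decision matters only if its effect persists until the system overflows. On such paths, vacancies that the policy wishes to fill are filled quickly, even if the system would ordinarily be draining. One extra waiting position then outweighs any bounded advantage in speed.

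\subsection{Prior Work on Optimal Routing to Heterogeneous Queues}
The classical exact solutions exclude the difficult decision. With no waiting room, the fastest available server should be used \citep{seth,dlr}. With single-server queues of equal speed, the shortest nonfull queue should be used \citep{hk90}. For single-server queues of unequal speeds, \citet{hk92} showed that a queue that is both shorter and faster is to be preferred. This leaves open the choice when the two criteria conflict.

For many single-server queues, the rule of joining the fastest of the shortest queues is known to be \emph{asymptotically} optimal in several senses. \citet{wzs} and \citet{bm} treat the mean response time. \citet{bmt} treat diffusion-scaled queue lengths in the Halfin--Whitt regime, with individually heterogeneous servers. \citet{ly} prove that waiting vanishes in heavy traffic. For restless bandits, \citet{ww} prove asymptotic optimality of the index policy of \citet{whittle} under a global attractor condition. \citet{ggy} show that its additive gap is exponentially small unless the fluid fixed point is singular. None of these results identifies the optimal policy of a finite system. Nor do they compare loss rates in relative terms when losses are rare.

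\subsection{Goals and Contributions}
Our goal is to solve the optimality equations exactly. Theorem~\ref{t:main} assumes bounded buffers and speed ratios, sufficiently many queues, and a load bounded away from one. It also assumes a \emph{regular} arrival rate, meaning that server speeds do not jump near the point where the fastest servers just suffice to carry the traffic. The contributions are as follows.
\begin{enumerate}
\item Under these assumptions, with arbitrary pool sizes, a fastest idle server is always an optimal choice.
\item If, in addition, speeds and capacities rank the queues in the same order, an explicit index policy is optimal in all states and for all discount rates. So is the RB policy, if $\lambda$ exceeds a constant.
\item Regularity cannot be dropped. The width of the window it excludes around a jump in speeds has the right order in $K$, up to a factor $\sqrt{\ln K}$ (Proposition~\ref{p:example}).
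\end{enumerate}
The proof is by continuation in the discount rate. We show that whenever the proposed decisions are optimal, they beat the competing ones strictly. They therefore cannot cease to be optimal as the discount rate decreases. The tools are standard: a tagged extra job (a second-class particle), Doob's change of measure, and the propagation of inequalities by value iteration as in \citet{hk92}. Irregular arrival rates are analogous to the singular fixed points of \citet{ggy}.

\subsection{Organization of the paper}
Section~\ref{s:model} gives the model and the main theorem. Section~\ref{s:struct} collects properties that require no assumption on size or load. Section~\ref{s:cont} carries out the continuation. Section~\ref{s:rb} treats the RB index, Section~\ref{s:ex} gives the counterexample, and Section~\ref{s:concl} discusses what remains open.

\section{Model Description and Main Result}
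\label{s:model}
Arrivals are Poisson and service times are independent and exponential. The state is an integer vector $x$ with $0\le x\le n=(n_k)$, where $x_k$ counts the jobs waiting or in service at queue $k$, and $1\le m_k\le n_k$. An arrival must be routed irrevocably to a nonfull queue, and is lost if $x=n$. Policies may be randomized and history-dependent. We minimize either the expected number of losses discounted at rate $\alpha>0$, or the long-run average loss rate.

Let $c_k=m_k\mu_k$ be the \emph{capacity} of queue $k$. Number the queues by decreasing speed, breaking ties by decreasing capacity. Choose the time unit and constants $R,\bar n$ so that
\[
R\ge\mu_1\ge\dots\ge\mu_K\ge1,\qquad n_k\le\bar n .
\]
We write $e_k$ for the $k$th unit vector, $|x|=\sum_kx_k$, $N=|n|$, $m=(m_k)$, and
\[
s_k(i)=\mu_k\min(i,m_k),\qquad S(x)=\sum_ks_k(x_k),\qquad M_k=\sum_{l\le k}c_l,\qquad M=M_K,\qquad \rho=\lambda/M .
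\]
The queues are \emph{aligned} if $c_1\ge\dots\ge c_K$. This holds whenever all $m_k$ are equal, and it places no restriction on the buffers.

The \emph{height} of queue $k$ is $w_k(x)=(x_k-m_k+1)^+$. It is the waiting position that a new job would take, and it is zero when a server is idle. The \emph{Fastest Shortest Queue} (FSQ) policy routes to the lowest-numbered nonfull queue of minimum height. It is the index policy with index $w_k(x)+k/(K+1)$.

Fix $\delta\in(0,1)$ and put
\[
B=\frac{2\bar nR}{\delta},\qquad \Delta=64R\sqrt{\frac{\bar nM\ln K}{\delta}},\qquad \eta=\frac{\delta}{32\bar nR}.
\]
Call queue $k$ \emph{marginal} if $[M_{k-1},M_k]$ meets $[\lambda-\Delta,\lambda+\Delta]$. Call $\lambda$ \emph{regular} if the speeds of any two marginal queues differ by at most $\eta/\ln K$. Every $\lambda>M+\Delta$ is regular.

\begin{theorem}
\label{t:main}
There is an absolute constant $\gamma$ with the following property. Suppose that $|\rho-1|\ge\delta$ and that $\lambda$ is regular.
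\begin{itemize}
\item[\textup{(a)}] Let $K\ge B^\gamma$. For every $\alpha>0$ and every state with an idle server, routing to any fastest idle server is optimal, and making the job wait is strictly suboptimal. Some average-optimal policy always uses a fastest idle server when there is one.
\item[\textup{(b)}] Let $K\ge B^{\gamma\bar n}$ and let the queues be aligned. Then FSQ is optimal from every initial state, for every $\alpha>0$ and for the average loss rate.
\item[\textup{(c)}] If in \textup{(b)} also $\lambda\ge B^{\gamma\bar n}$, then the RB index policy, with any tie-breaking rule, is optimal in the same sense.
\end{itemize}
\end{theorem}

\begin{corollary}
Fix $\bar n,R,\delta$, and consider aligned systems with $K$ sufficiently large.
\begin{itemize}
\item[\textup{(a)}] FSQ and the RB policy are optimal at all loads with $|\rho-1|\ge\delta$, outside a set of Lebesgue measure $O(K^{-1/2}\ln^{3/2}K)$.
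\item[\textup{(b)}] If $\max_k(\mu_k-\mu_{k+1})\le\eta/((2\Delta+1)\ln K)$, then FSQ is optimal at every load with $|\rho-1|\ge\delta$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $v=\mu_k$ on $(M_{k-1},M_k]$, extended by constants on both sides. For almost every $\lambda$, marginal speeds differ by at most $v(\lambda-\Delta)-v(\lambda+\Delta)$. This function has integral at most $2\Delta R$, so the irregular loads have measure at most $2\Delta R\ln K/(\eta M)$. The condition in Theorem~\ref{t:main}(c) removes a further $O(1/K)$. For (b), there are at most $2\Delta+2$ marginal queues, and they are consecutive.
\end{proof}

The test instances of \citet{nm12} are all aligned. The first has $m=(1,4,10)$ and $\mu=(80,15,5)$, hence capacities $(80,60,50)$. At each fixed load $\rho\notin\{8/19,14/19,1\}$, the RB policy is thus exactly optimal for every system made of sufficiently many copies of these three queues.

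\section{Structure of Marginal Costs}
\label{s:struct}
\subsection{Optimality Equations}
Let $V(x)$ be the minimum discounted loss. For a nonfull queue $k$ define
\[
q(x,k)=V(x+e_k)-V(x),\qquad g(x)=\min_kq(x,k),\qquad g(n)=1 .
\]
Queue $k$ is optimal at $x$ precisely when $q(x,k)=g(x)$. Put $\Lambda=\alpha+\lambda+M$ and
\[
\A v(x)=\min_kv(x+e_k),\qquad \A v(n)=v(n)+1,\qquad \D v(x)=\sum_k\big[s_k(x_k)v(x-e_k)+(c_k-s_k(x_k))v(x)\big].
\]
Minima range over nonfull queues, and terms with zero rate are omitted. The optimality equation is $\Lambda V=\lambda\A V+\D V$ \citep{puterman}, or equivalently
\begin{equation}
\label{e:bell}
\lambda g(x)=\alpha V(x)+\sum_ls_l(x_l)\,q(x-e_l,l).
\end{equation}
Let $h_k(x)=\mu_k1_{\{x_k<m_k\}}$. Subtracting the equations at $x+e_k$ and $x$ gives
\begin{equation}
\label{e:q}
\big(\alpha+\lambda+S(x)+h_k(x)\big)q(x,k)=\sum_ls_l(x_l)\,q(x-e_l,k)+\lambda\big[\A V(x+e_k)-\A V(x)\big].
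\end{equation}

\begin{lemma}
\label{l:basic}
If $x_k<n_k$, then $0<\alpha V(x)/\lambda\le g(x)\le q(x,k)\le V(x)/V(n)\le1$.
\end{lemma}
\begin{proof}
A system started at $x$ can copy one started at $x+e_k$ and lose no more jobs. So $V$ is nondecreasing, and \eqref{e:bell} gives the lower bounds.

Conversely, run the system at $x$ optimally. Let the one at $x+e_k$ copy it, using any nonfull queue when copying is impossible. The two differ by at most one job. The second loses at most one more job than the first, and not before the time $T$ at which the first reaches $n$. Hence $q(x,k)\le\Ex e^{-\alpha T}=V(x)/V(n)$.
\end{proof}

\subsection{Comparing Two Queues}
The next result extends the shorter-and-faster rule of \citet{hk92} to unequal server pools.

\begin{lemma}
\label{l:pair}
Let $a\ne b$, $\mu_a\ge\mu_b$ and $c_a\ge c_b$. If both queues are nonfull and $w_a(x)\le w_b(x)$, then $q(x,a)\le q(x,b)$.
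\end{lemma}
\begin{proof}
Write $[u,t]$ for the state with $x_a=m_a+u$ and $x_b=m_b+t$, the other coordinates being fixed. Consider the following properties of a function $v$, each required whenever both arguments are states:
\begin{itemize}
\item[(I)] $v(x)\le v(x+e_k)$;
\item[(II)] $v(x+e_a)\le v(x+e_b)$ if $w_a(x)\le w_b(x)$;
\item[(III)] $v[u,t]\le v[t,u]$ if $u>t$ and $u\ge0$.
\end{itemize}
The case $u=0$ of (III) follows by repeated use of (II), so only $u\ge1$ needs checking. By value iteration from $v=0$, it suffices to show that $\A$ and $\D$ preserve the three properties jointly. This is immediate for (I).

For $\A$, we match the minimizing action on the right-hand side. In (II), answer action $a$ with $b$, and any other action with itself. In (III), answer an action outside $\{a,b\}$ with itself. Answer $a$ or $b$ with $b$, using $v[u,t+1]\le v[t+1,u]\le v[t,u+1]$.

For $\D$, the case $w_a(x)=w_b(x)\ge1$ of (II) is an instance of (III). In the other cases $h_a(x)\ge h_b(x)$, and the inequality $w_a\le w_b$ survives one departure. Then $\D v(x+e_b)-\D v(x+e_a)$ equals
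\begin{multline*}
\sum_ks_k(x_k)\big[v(x-e_k+e_b)-v(x-e_k+e_a)\big]+(h_a-h_b)\big[v(x+e_b)-v(x)\big]\\
+(M-S(x)-h_a)\big[v(x+e_b)-v(x+e_a)\big]\ge0 .
\end{multline*}

It remains to check (III) for $\D$. The terms with $k\notin\{a,b\}$ satisfy it separately. Let $p_k=c_k-\mu_k\max(-t,0)$ for $k=a,b$, so that $p_a-p_b\le c_a-c_b$. The state $[u,t]$ moves to $[u-1,t]$ at rate $c_a$ and to $[u,t-1]$ at rate $p_b$. The state $[t,u]$ moves to $[t,u-1]$ at rate $c_b$ and to $[t-1,u]$ at rate $p_a$. Pair these transitions as follows:
\begin{align*}
v[u-1,t]&\le v[t,u-1]&&\text{with weight }c_b,\\
v[u,t-1]&\le v[t-1,u]&&\text{with weight }\min(p_a,p_b),\\
v[u-1,t]&\le v[t,u-1]\le v[t-1,u]&&\text{with weight }(p_a-p_b)^+ .
\end{align*}
All remaining weight on the right is on $v[t,u]$, which dominates the remaining terms on the left by (I) and (III).
\end{proof}

The following four properties may or may not hold at a given $\alpha$.
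\begin{itemize}
\item[(W)] In every state $x\ne n$, some nonfull queue of minimum height is optimal.
\item[(P)] In every state $x\ne n$, every optimal queue has minimum height among the nonfull queues.
\item[(W$_0$), (P$_0$)] The same statements, restricted to states with an idle server.
\end{itemize}

\begin{lemma}
\label{l:idle}
Under \textup{(W$_0$)}, any fastest idle server is optimal. Under \textup{(W)}, FSQ is optimal if the queues are aligned.
\end{lemma}
\begin{proof}
The second claim follows from Lemma~\ref{l:pair}. For the first, maximize $q(x,k)-q(x,l)$ over triples such that $k,l$ have idle servers at $x$ and $\mu_k\ge\mu_l$. Suppose that the maximum is $\epsilon>0$. At $x+e_l$, some queue $i$ with an idle server is optimal. Answer it at $x+e_k$ with $l$ if $i=k$, and with $i$ otherwise. This gives $\A V(x+e_k)-\A V(x+e_l)\le\epsilon$. Then \eqref{e:q} yields $(\alpha+\lambda+S(x)+\mu_l)\epsilon\le(S(x)+\lambda)\epsilon$, a contradiction.
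\end{proof}

\begin{lemma}
\label{l:large}
For every fixed instance, \textup{(P)} holds for all sufficiently large $\alpha$.
\end{lemma}
\begin{proof}
Uniformize at rate $\lambda+M$, with discount factor $\beta=(\lambda+M)/\Lambda\to0$. A loss from $y$ takes at least $N-|y|+1$ steps, and occurs if all these steps are arrivals. Hence $V(y)=\Theta(\beta^{N-|y|+1})$ and $q(y,k)=\Theta(\beta^{N-|y|})$.

Let $a,b$ be nonfull with $j=w_a(x)<w_b(x)$. Run a system optimally from $x+e_b$. Let a system started at $x+e_a$ copy it, except that it answers action $a$ with $b$, whereupon the two coalesce. Until then write their states as $X+e_b$ and $X+e_a$, with common departures at the rates of $X$. Stop at the first step $\zeta$ at which they coalesce or one of them has an extra departure. No job is lost up to then, so
\[
q(x,b)-q(x,a)\ge\Ex[\beta^\zeta q(X_\zeta,b);\text{ extra departure at }a]-\Ex[\beta^\zeta q(X_\zeta,a);\text{ extra departure at }b].
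\]
On a path with $i$ common departures, $\zeta+N-|X_\zeta|\ge N-|x|+2i+1$. The path consisting of $j+1$ departures at $a$ attains equality with $i=j$. An extra departure at $b$ requires $i\ge j+1$. The first expectation therefore dominates as $\beta\to0$.
\end{proof}

\subsection{A Tagged Job}
\label{s:tag}
Assume (W$_0$), and fix an optimal rule $f$ that chooses the lowest-numbered queue with an idle server whenever there is one. If FSQ is optimal, take $f$ to be FSQ. Let $X_t$ be the state process under $f$.

A \emph{tag} started at a nonfull queue moves as follows, without affecting $X$. It stays at its queue $k_t$ until an arrival is routed there. It then moves to $f(X_t)$, evaluated after that arrival. If the arrival fills the system, the process stops, and we read $q(n,\cdot)$ as $1$. Let $H_t=\int_0^th_{k_u}(X_u)\,du$.

The bracket in \eqref{e:q} equals $g(x+e_k)$ if $f(x)=k$. It equals $q(x+e_{f(x)},k)$ if $f(x)\ne k$ and $f(x+e_k)=f(x)$. One of these cases applies in every state with an idle server, and in every state if $f$ is FSQ. Consequently
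\begin{equation}
\label{e:mart}
e^{-\alpha t-H_t}\,q(X_t,k_t)
\end{equation}
is a bounded martingale up to and including the first time that all servers are busy. If $f$ is FSQ, it is one until $X$ reaches $n$. Equivalently, we may omit $e^{-H_t}$ and \emph{kill} the tag at rate $h_{k_t}(X_t)$, giving a killed tag the value zero.

Suppose that the tag's queue has an idle server at time $u$. This remains so for as long as $X$ has any idle server, and during that period
\begin{equation}
\label{e:max}
k_t=\max\Big(k_u,\ \max_{u\le r\le t}f(X_r)\Big).
\end{equation}

\section{Continuation Method}
\label{s:cont}
Throughout this section, $|\rho-1|\ge\delta$ and $K\ge B^\gamma$, where $\gamma$ is a sufficiently large absolute constant. The letter $C$ denotes a fixed power of $B$, which may change from line to line. In particular, it does not depend on $K$, $\lambda$ or $\alpha$. We have $K\le M,N\le CK$ and $4R\le\Delta\le\delta M$. Put
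\[
\Gamma=4/\delta,\qquad \bar c=\bar nR,\qquad t_0=\delta/(16\bar nR^2).
\]
Then $c_k\le\bar c$, $t_0\le1/R$, and
\begin{equation}
\label{e:const}
\exp\Big(-\frac{\Delta^2t_0}{32M}\Big)=K^{-8},\qquad (2\eta+Rt_0)\,\Gamma\bar c=\frac12 .
\end{equation}

\subsection{Relative Bounds on Marginal Costs}
Marginal costs can be exponentially small, so we need bounds on their ratios. Let $G=V-V(0)$, which is nonnegative and nondecreasing, and let $\psi=G/g$.

\begin{lemma}
\label{l:comp}
Assume \textup{(W$_0$)}.
\begin{itemize}
\item[\textup{(a)}] If $y\le x$ and queue $a$ has an idle server at $x$, then $q(y,a)\le\Gamma q(x,a)$.
\item[\textup{(b)}] If $S(x)\ge\lambda+D$ with $D\ge\Delta/2$, then $\psi(x)\le3\lambda/D$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose first that $\rho\ge1+\delta$, so that (b) is vacuous. Equation \eqref{e:bell} at $n$ gives $\alpha V(n)\ge\lambda-M$. By Lemma~\ref{l:basic},
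\begin{equation}
\label{e:over}
\frac{\alpha V(y)}{\lambda}\le q(y,k)\le\frac{\alpha V(y)}{\lambda-M},
\end{equation}
and (a) follows from the monotonicity of $V$.

Now let $\rho\le1-\delta$, and define the finite number $\Gamma_0=1+\max_{x\ge m}\psi(x)$. We first prove (a) with $\Gamma_0$ in place of $\Gamma$, together with
\begin{equation}
\label{e:gmon}
g(y)\le\Gamma_0\,g(x),\qquad y\le x .
\end{equation}
For $x=n$, \eqref{e:gmon} is clear. For other $x\ge m$ it follows from $g(y)\le q(y,f(x))\le G(x+e_{f(x)})=G(x)+g(x)$.

Next let $a$ have an idle server at $x$. Run processes $Y$ and $X$ from $y$ and $x$, each with a tag started at $a$, until the first time $\tau$ at which $X\ge m$. Both use the first queue with an idle server, so they can be coupled with $Y\le X$. Then $f(Y_t)\le f(X_t)$ for $t<\tau$, and \eqref{e:max} gives $H^Y_\tau\ge H^X_\tau$.

At time $\tau$ the tag of $X$ has marginal cost $g(X_\tau)$. If $Y_\tau\ge m$, the tag of $Y$ has marginal cost $g(Y_\tau)\le\Gamma_0g(X_\tau)$. Otherwise it is at a queue $k$ with $Y_\tau+e_k\le X_\tau$, and its marginal cost is at most $G(X_\tau)\le\Gamma_0g(X_\tau)$. Optional stopping in \eqref{e:mart} gives $q(y,a)\le\Gamma_0q(x,a)$. Taking $a=f(x)$ completes the proof of \eqref{e:gmon}.

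We now bound $\Gamma_0$ in terms of itself. By \eqref{e:bell}, $q(y-e_l,l)\le\lambda g(y)$. Summing along an increasing path from $0$ to $x$ and using \eqref{e:gmon} gives
\[
\psi(x)\le\lambda N\Gamma_0\quad\text{for all }x.
\]
Moreover, $G(x)=G(x-e_l)+q(x-e_l,l)\le(1+\psi(x-e_l))\,q(x-e_l,l)$. Inserting this in \eqref{e:bell} gives
\[
\psi(x)\le\frac{\lambda}{S(x)}\Big(1+\max_{l:x_l>0}\psi(x-e_l)\Big),\qquad x\neq0 .
\]
If $S(x)\ge\lambda+D$ with $D>0$, we may iterate this $\lfloor D/2R\rfloor+1$ times with coefficient at most $\lambda/(\lambda+D/2)\le e^{-D/2M}$. Hence
\begin{equation}
\label{e:psi}
\psi(x)\le2\lambda/D+\lambda N\Gamma_0\,e^{-D^2/(4RM)} .
\end{equation}
For $x\ge m$ take $D=M-\lambda\ge\delta M$. This gives $\Gamma_0\le2/\delta+\Gamma_0/2$, so $\Gamma_0\le\Gamma$ and (a) holds. For $D\ge\Delta/2$, the exponential in \eqref{e:psi} is at most $K^{-8}$, which gives (b).
\end{proof}

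\begin{lemma}
\label{l:decay}
Assume \textup{(W$_0$)}. Let $y\le x\ne n$, $a=f(x)$ and $d=|x|-|y|$. For $z>0$ write $\Phi(y)=\lambda(1/z-1)+S(y)(z-1)$.
\begin{itemize}
\item[\textup{(a)}] Suppose that $S(x)\ge\lambda+D$ with $D\ge\Delta$. Let $z=\lambda/(\lambda+\alpha/4+D/8)$ and $d_0=\lfloor D/2R\rfloor$. Then $z\le1-D/8M$,
\[
q(y,a)\le\frac{3M}{D}\,z^{d\wedge d_0}g(x),\qquad\text{and}\qquad\Phi(y)\le\frac\alpha4-\frac{3D^2}{64M}\quad\text{if }d\le d_0 .
\]
\item[\textup{(b)}] Suppose that $\rho\ge1+\delta$, and let $z=2\lambda/\Lambda$. Then $q(y,a)\le\Gamma z^dg(x)$ and $\Phi(y)\le\alpha-\Lambda/C$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The bound on $z$ follows from $\lambda+D\le M$. If $S(u)\ge\lambda+D/2$, Lemmas~\ref{l:basic} and~\ref{l:comp}(b) give $\lambda g(u)\ge\max(\alpha,D/6)G(u)\ge(\alpha/4+D/8)G(u)$. Hence $G(u)\le zG(u+e_l)$ for every nonfull $l$. This applies to the first $d\wedge d_0$ steps of a decreasing path from $x+e_a$ to $y+e_a$. Therefore
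\[
q(y,a)\le G(y+e_a)\le z^{d\wedge d_0}G(x+e_a)\le z^{d\wedge d_0}(1+3\lambda/D)g(x).
\]
If $d\le d_0$, then $S(y)\ge\lambda+D/2$, and so $\Phi(y)\le(1-z)(\alpha/4-3D/8)$. The stated bounds follow.

(b) Lemma~\ref{l:basic} gives $V(u)\le\frac{\lambda}{\lambda+\alpha}V(u+e_l)\le zV(u+e_l)$. Together with \eqref{e:over}, this proves the first claim. The quantity $\Phi-\alpha$ is affine in $S\in[0,M]$. At $S=0$ it equals $-(\lambda-M+\alpha)/2$. At $S=M$ it equals $-(\Lambda^2-4\lambda M)/2\Lambda\le-(\lambda-M+\alpha)^2/2\Lambda$. Finally, $\lambda-M+\alpha\ge\delta\Lambda/3$.
\end{proof}

\subsection{States with an Idle Server}

\begin{proposition}
\label{p:idle}
If $\lambda$ is regular, then \textup{(W$_0$)} implies \textup{(P$_0$)}.
\end{proposition}
\begin{proof}
Let $x$ have an idle server, let $a=f(x)$, and let $b$ be nonfull with $w_b(x)\ge1$. Start $X$ at $x$, and let $\sigma$ be the first time an arrival is routed to $a$. Earlier arrivals go to idle servers in queues $1,\dots,a-1$, which have none at $x$. So $X_t\le x$ for $t<\sigma$.

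\emph{Change of measure.} For the tag started at $a$, \eqref{e:mart} shows that $e^{-(\alpha+\mu_a)\sigma}g(X_\sigma)/g(x)$ is the density of a probability measure $\Q$ on paths up to $\sigma$. Before $\sigma$ its density process is $e^{-(\alpha+\mu_a)t}q(X_t,a)/g(x)$. By Lemma~\ref{l:comp}(a),
\begin{equation}
\label{e:QP}
\Q(E)\le\Gamma\,\Ex\big[e^{-(\alpha+1)\zeta};E\big]
\end{equation}
for any stopping time $\zeta$ and any event $E\subset\{\zeta<\sigma\}$ determined by time $\zeta$. Under $\Q$, departures from $b$ in state $y$ have rate $s_b(y_b)q(y-e_b,a)/q(y,a)\le\Gamma\bar c$. By \eqref{e:q}, the total jump rate is $\alpha+\lambda+S(y)+\mu_a\le\Lambda$.

Let $H$ refer to the tag started at $b$. Its marginal cost at $\sigma$ is at least $g(X_\sigma)$, so
\begin{equation}
\label{e:ratio}
q(x,b)/g(x)\ge\Ex_\Q\,e^{\mu_a\sigma-H_\sigma}.
\end{equation}
Let $\tau$ be the minimum of $\sigma$ and the time of the first departure from $b$. Then $H_\tau=0$. Put $T=2\ln K$ and $\epsilon=2\eta+Rt_0$. We will construct an event $\G\subset\{\sigma\le T\}$ such that
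\begin{equation}
\label{e:good}
\mu_a\sigma-H_\sigma\ge\tau-\epsilon1_{\{\tau<\sigma\}}\ \text{ on }\G,\qquad\Lambda\,\Q(\G^c)\le C/K .
\end{equation}
This suffices. Indeed, the rate bounds give $\Q(\tau<\sigma,\tau\le T)\le\Gamma\bar c\,\Ex_\Q[\tau\wedge T]$ and $\Ex_\Q[\tau\wedge T]\ge1/2\Lambda$. Using $e^u\ge1+u$ on $\G$, together with \eqref{e:const}, we obtain
\[
\frac{q(x,b)}{g(x)}\ge1+(1-\epsilon\Gamma\bar c)\,\Ex_\Q[\tau\wedge T]-(1+T)\Q(\G^c)\ge1+\frac1\Lambda\Big(\frac14-\frac{C(1+T)}K\Big)>1 .
\]

To construct $\G$, we use the Chernoff bound for independent Poisson processes of rates $\lambda>\nu$:
\begin{equation}
\label{e:chern}
\Prob\{\Pi_\lambda(t)\le\Pi_\nu(t)\}\le e^{-(\sqrt\lambda-\sqrt\nu)^2t}\le e^{-(\lambda-\nu)^2t/4\lambda}.
\end{equation}
In the first two cases below we take $\G=\{\sigma\le t_0\}$. On this event $H_\sigma\le Rt_01_{\{\tau<\sigma\}}$, so only the probability bound in \eqref{e:good} needs proof.

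\emph{Case 1: $M_{a-1}\le\lambda-\Delta$.} If $\sigma>t_0$, there are no more arrivals in $[0,t_0]$ than departures from queues $1,\dots,a-1$. By \eqref{e:QP} and \eqref{e:chern},
\[
\Lambda\Q(\G^c)\le\Gamma\Lambda e^{-\alpha t_0}\exp\big(-(\lambda-M_{a-1})^2t_0/4\lambda\big).
\]
If $\lambda\le2M$, this is at most $CK\cdot K^{-8}$. If $\lambda>2M$, it is at most $C\lambda e^{-\lambda t_0/16}\le C/K$.

\emph{Case 2: $M_{a-1}\ge\lambda+\Delta$.} Apply Lemma~\ref{l:decay}(a) with $D=\Delta$, and put $\kappa=3\Delta^2/64M$. Let $d_t=|x|-|X_t|$ and $W_t=z^{d_t\wedge d_0}1_{\{t<\sigma\}}$. When $d_t<d_0$, the drift of $W$ is at most $(\alpha/4-\kappa)W_t$. When $d_t\ge d_0$, it is at most $(\alpha/4+\Delta/8)W_t$. In both cases it is at most $(\alpha/4-\kappa)W_t+Mz^{d_0}$. Hence
\[
\Q(\G^c)\le\frac{3M}\Delta e^{-\alpha t_0}\,\Ex W_{t_0}\le\frac{3M}\Delta e^{-3\alpha t_0/4}\big(e^{-\kappa t_0}+Mt_0z^{d_0}\big).
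\]
By \eqref{e:const}, both $e^{-\kappa t_0}$ and $z^{d_0}\le e^{-\Delta^2/(32RM)}$ are at most $K^{-8}$. Since $\lambda\le M$, the required bound follows.

\emph{Case 3: $|M_{a-1}-\lambda|<\Delta$.} Let $i$ be the largest index with $M_i\le\lambda-\Delta$, or $i=0$ if there is none. Put $F=\{1,\dots,i\}$. Then $i<a$, and queues $i+1$ and $a$ are marginal. By regularity, $\mu_k\le\mu_a+\eta/\ln K$ for every $k\notin F$.

Call a maximal time interval during which $F$ has an idle server a \emph{gap}. Let $\G$ be the event that $\sigma\le T$ and no gap before $\sigma$ reaches length $t_0$. By \eqref{e:max}, the times at which the tag from $b$ is at a queue of $F$ with an idle server lie in a single gap. Thus, on $\G$,
\[
H_\sigma\le(\mu_a+\eta/\ln K)(\sigma-\tau)+Rt_01_{\{\tau<\sigma\}},
\]
which gives the first part of \eqref{e:good}.

Each gap begins with a departure that creates one idle server in $F$, and all arrivals during the gap go to $F$. By \eqref{e:chern} with $\nu=M_i$ and $\lambda\le2M$, a gap reaches length $t_0$ with conditional probability at most $K^{-8}$. The expected number of gaps beginning by time $T$ is at most $MT$. Apply \eqref{e:QP} at time $T$, and at the first time a gap reaches length $t_0$. This gives
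\[
\Lambda\Q(\G^c)\le\Gamma\Lambda e^{-\alpha t_0}\big(e^{-T}+MTK^{-8}\big)\le C/K .\qedhere
\]
\end{proof}

\subsection{States with All Servers Busy}

\begin{proposition}
\label{p:busy}
Let $K\ge B^{\gamma\bar n}$, and suppose that FSQ is optimal at discount rate $\alpha$. Let $m\le x\ne n$ and $a=f(x)$. Then $q(x,b)>g(x)$ for every nonfull $b$ with $w_b(x)>w_a(x)$.
\end{proposition}
\begin{proof}
Put $j=w_a(x)$, so that $1\le j\le\bar n$. Start $X$ at $x$ with tags at $a$ and $b$, killed independently given $X$. Let $\sigma$ be the first time an arrival is routed to $a$. Before $\sigma$ we have $X_t\le x$. Indeed, the height of $a$ cannot increase, so a queue $k\ne a$ holding $x_k$ jobs is either full or still ranked after $a$. Put $d_t=|x|-|X_t|$.

If $\rho\le1-\delta$, take $z$ and $d_0$ from Lemma~\ref{l:decay}(a) with $D=M-\lambda$. If $\rho\ge1+\delta$, take $z$ from Lemma~\ref{l:decay}(b) and put $d_0=\infty$. In both cases there is $\kappa\ge\Lambda/C$ such that, for $y\le x$ with $d=|x|-|y|\le d_0$,
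\begin{equation}
\label{e:both}
z\le\min(2,C\lambda/\Lambda),\qquad q(y,a)\le Cz^dg(x),\qquad\Phi(y)-\alpha\le-\kappa .
\end{equation}
Let $\zeta$ be the earliest of $\sigma$, the killing of either tag, and the time at which $d_t$ reaches $d_0$. At $\sigma$, tag $a$ has marginal cost $g(X_\sigma)$ and tag $b$ has at least that. Optional stopping therefore gives
\begin{equation}
\label{e:split}
q(x,b)-g(x)\ge\Ex[e^{-\alpha\zeta}g(X_\zeta);a\text{ killed at }\zeta]-Cg(x)\Big(\Ex[e^{-\alpha\zeta}z^{d_\zeta};b\text{ killed at }\zeta]+z^{d_0}\Big),
\end{equation}
where the last term is absent if $d_0=\infty$.

\emph{The positive term.} Suppose that the first $j$ events are departures from $a$, and the next is the killing of tag $a$. Each has rate at least $1$, so this path has discounted probability at least $\Lambda^{-j-1}$. By \eqref{e:q}, $g(y)\ge(\lambda/\Lambda)g(y+e_{f(y)})$. Also $f(x-ie_a)=a$ for $1\le i\le j$. The positive term in \eqref{e:split} is thus at least $p\,g(x)$, where
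\[
p=\lambda^j\Lambda^{-2j-1}.
\]

\emph{The negative terms.} Let $w_t$ be the height of the queue holding tag $b$. The tag moves only from a queue of minimum height, so a move never decreases $w_t$. When $w_t\ge1$, it decreases by one at rate at most $\bar c$. The tag can be killed only when $w_t=0$, again at rate at most $\bar c$.

Put $\epsilon=\bar c/\kappa$, so that $\epsilon z\le1$, and let
\[
W_t=\epsilon\,z^{d_t}(\epsilon z)^{w_t},\qquad t<\zeta .
\]
Set $W_\zeta=z^{d_\zeta}$ if tag $b$ is killed at $\zeta$, and $W_\zeta=0$ otherwise. The discount and the changes of $d_t$ contribute at most $-\kappa W_t$ to the drift, by \eqref{e:both}. A decrease of $w_t$ multiplies $W$ by at most $1/\epsilon$, and so does the killing of tag $b$. Only one of these is possible at any time, so together they add at most $\bar cW_t/\epsilon=\kappa W_t$. Hence $e^{-\alpha t}W_t$, stopped at $\zeta$, is a supermartingale. Since $w_0\ge j+1$,
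\[
\Ex[e^{-\alpha\zeta}z^{d_\zeta};b\text{ killed at }\zeta]\le\epsilon^{j+2}z^{j+1}\le C^{j+2}\frac{\lambda}{\Lambda^2}\,p\le\frac{C^{j+2}}K\,p .
\]
If $d_0<\infty$, then $\lambda\le M$, $z\le1-\delta/8$ and $d_0\ge\delta K/4R$. Therefore
\[
z^{d_0}\le(C\lambda/\Lambda)^{2j+1}(1-\delta/8)^{d_0-2j-1}\le(CK)^{j+1}e^{-K/C}p .
\]
For $K\ge B^{\gamma\bar n}$ with $\gamma$ large, the negative terms in \eqref{e:split} total less than $p\,g(x)$.
\end{proof}

\subsection{From Large to Small Discount Rates}
\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(a)} and \textup{(b)}]
The function $V$ is continuous in $\alpha\in(0,\infty)$, and there are finitely many states and actions. So the set of $\alpha$ satisfying (W$_0$) is closed in $(0,\infty)$, and the set satisfying (P$_0$) is open. The two sets coincide by Proposition~\ref{p:idle}, and they are nonempty by Lemma~\ref{l:large}. Hence (P$_0$) holds for all $\alpha>0$. Lemma~\ref{l:idle} now gives the discounted claims in (a).

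Under the assumptions of (b), property (W) implies that FSQ is optimal, by Lemma~\ref{l:idle}. It then implies (P), by Propositions~\ref{p:idle} and~\ref{p:busy}. The same connectedness argument shows that FSQ is optimal for all $\alpha>0$.

Finally, in a finite Markov decision process, a stationary policy that is optimal along a sequence $\alpha\downarrow0$ is average-optimal \citep{puterman}. There are finitely many deterministic stationary policies, so the claims for the average loss rate follow.
\end{proof}

\section{RB Index Policy}
\label{s:rb}
The RB policy routes to a nonfull queue of lowest index $\theta_k(x_k)$. We use the following representation from \citet[Sec.~3.5]{nm12}, which rests on \citet{nm02}. Feed queue $k$ alone with the entire arrival stream, and raise its buffer size from $i$ to $i+1$. Then $\theta_k(i)$ is the resulting increase in the mean number of jobs, divided by the increase in throughput.

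\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(c)}]
Let $p_l=\prod_{r=1}^l\lambda/s_k(r)$. Computing both increases from the stationary weights $p_l$ gives
\[
\theta_k(i)=\frac{\sum_{l\le i}(i+1-l)\,p_l}{\sum_{l\le i}\big(s_k(i+1)-s_k(l)\big)p_l}.
\]
This equals $1/\mu_k$ at height zero. At height $w=i-m_k+1\ge1$, factoring out $p_i$ and $p_{m_k-1}$ gives
\begin{equation}
\label{e:theta}
\theta_k(i)=\frac{\lambda^w}{c_k^w\mu_k}\cdot\frac{U_1(\mu_k/\lambda)}{U_2(\mu_k/\lambda)} .
\end{equation}
Here $U_1,U_2$ are polynomials depending only on $m_k$ and $w$. They have constant term $1$ and $r$th coefficient in $[0,(r+1)\bar n^r]$. Thus $\ln(U_1/U_2)$ and its derivative with respect to $\ln\mu_k$ are both $O(\bar nR/\lambda)$.

For $\lambda\ge B^{\gamma\bar n}$, it follows that a smaller height always has a smaller index. Now compare queues $a<b$ at the same height $w\ge1$. If $m_a\ne m_b$, alignment implies that both $c_a/c_b$ and $\mu_a/\mu_b$ are at least $1$, and one of them is at least $1+1/\bar n$. By \eqref{e:theta}, queue $a$ has the smaller index. If $m_a=m_b$, the derivative bound shows that the index is strictly decreasing in the speed.

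Hence the RB policy chooses a fastest idle server when there is one. Otherwise it chooses a queue with the same height, speed and pool size as the FSQ choice. These decisions are optimal by parts (a) and (b) and Lemma~\ref{l:pair}.
\end{proof}

\section{Suboptimality at Irregular Arrival Rates}
\label{s:ex}
When the fast servers alone are critically loaded, vacancies among them last for a time of order one. It can then pay to wait for a fast server. For convenience, we rescale time in this section so that the fast speed is $1$.

\begin{proposition}
\label{p:example}
Fix $\omega\in\mathbb R$. Consider $L$ queues of speed $1$ and $RL$ queues of speed $1/R$, with $m_k=1$, $n_k=2$ and $\lambda=L+\omega\sqrt L$. There is an integer $R$ such that, for all large $L$, neither FSQ nor the RB policy minimizes the average loss rate.
\end{proposition}

Here $\rho\to1/2$. Taking $\omega=1$ shows that $\Delta$ cannot be replaced by any $o(\sqrt K)$ in Theorem~\ref{t:main}.

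\begin{proof}
By Section~\ref{s:rb}, the two policies agree up to ties among identical queues. Let $\mu=1/R\le1/5$. In this proof, $q$ denotes the increments of the average-cost relative value function of FSQ, and $g(x)=q(x,f(x))$. Subtracting the policy evaluation equations shows that \eqref{e:mart} is a martingale with $\alpha=0$. In particular, $g>0$.

Let $x$ have one job at every fast queue and none at the slow queues, and let $b$ be fast. The state $x$ is recurrent under every stationary policy. By policy improvement, it suffices to prove $q(x,b)<g(x)$.

Let $\tau$ be the hitting time of $m=(1,\dots,1)$. For $y\le m$ put $u(y)=\Ex_ye^{-\mu\tau}$. This function is symmetric in the fast coordinates, and it is nondecreasing by the coupling used in Lemma~\ref{l:comp}. The tag started at $f(x)$ stays at idle slow servers until $\tau$, so $g(x)=u(x)g(m)$.

Let $\xi$ be the time of the first departure from $b$. If $\xi<\tau$, let $\ell$ be the further time until all fast servers are busy; otherwise put $\ell=0$. The tag started at $b$ has killing rate $0$ until $\xi$, then $1$ for a time $\ell$, and then $\mu$. Its marginal cost at $\tau$ is $g(m)$, since $q(m,b)=g(m)$ by symmetry. If $\Q$ has density $e^{-\mu\tau}/u(x)$, then
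\begin{equation}
\label{e:ex}
\frac{q(x,b)}{g(x)}=\Ex_\Q\,e^{\mu(\xi\wedge\tau)-(1-\mu)\ell}\le\Ex_\Q\,e^{\mu(\xi\wedge\tau)}-\Ex_\Q\big[1-e^{-\ell/2}\big].
\end{equation}

An arrival takes $y-e_b$ back to $y$, up to a permutation of the fast queues. Before $\xi\wedge\tau$, the $\Q$-rate of departures from $b$ is therefore $u(y-e_b)/u(y)\ge\lambda/(\lambda+M)\ge1/4$ for large $L$. So the first term on the right of \eqref{e:ex} is at most $1/(1-4\mu)$.

On $\{\xi<\tau\}$ we have $X_{\xi+\ell}\ge x$, so the density of $\Q$ at time $\xi+\ell$ is at least $e^{-\xi-\ell}$. Hence
\begin{equation}
\label{e:ex2}
\Ex_\Q\big[1-e^{-\ell/2}\big]\ge\Ex\big[e^{-\xi-\ell}(1-e^{-\ell/2});\ \xi\le1<\tau\big].
\end{equation}
Reaching $m$ takes at least $5L$ arrivals, so $\Prob\{\tau\le1\}\to0$. Until $\tau$, the fast servers form an Erlang loss system, started full, whose law does not depend on $R$. Its number of idle servers, divided by $\sqrt L$, converges weakly to the diffusion $dY=-(\omega+Y)\,dt+\sqrt2\,dW$ reflected at $0$, where $W$ is a standard Brownian motion \citep[Th.~1.2]{ptw}.

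Condition on the unit exponential time $\xi$. Apply this limit to the other $L-1$ fast servers before $\xi$, and to all fast servers afterwards. Then $\ell$ converges in distribution to the time $Y$ takes to hit $0$ after $\xi$. That time is almost surely positive and finite. The right-hand side of \eqref{e:ex2} thus has a positive limit $\chi$ that depends only on $\omega$. Choosing $R$ with $1/(1-4/R)<1+\chi$ makes \eqref{e:ex} less than $1$ for all large $L$.
\end{proof}

\section{Conclusions}
\label{s:concl}
This paper has solved the minimum loss routing problem for sufficiently many aligned queues with bounded buffers and speed ratios, at regular arrival rates and loads away from one. In this range an optimal policy needs only the queue heights, the ranking of the queues, and which queues are full. The RB policy is optimal as well once the arrival rate exceeds a constant. For such systems, this answers the question of \citet{nm12}.

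Three matters remain open. First, the threshold $B^{\gamma\bar n}$ is large, and the theorem does not cover three-queue systems such as those tested numerically. Second, we have not determined the optimal policy at loads very close to one, or at irregular arrival rates, where FSQ can fail. Third, without alignment we have identified the optimal decision only in states with an idle server.

\begin{thebibliography}{99}

\bibitem[Bhambay and Mukhopadhyay(2022)]{bm}
Bhambay, S., Mukhopadhyay, A., 2022. Asymptotic optimality of speed-aware JSQ for heterogeneous service systems. Performance Evaluation 157--158.

\bibitem[B\"uke et al.(2026)]{bmt}
B\"uke, B., Mukhopadhyay, A., Tekin, \"O., 2026. Load balancing with individually heterogeneous servers. arXiv:2607.13748.

\bibitem[Derman et al.(1980)]{dlr}
Derman, C., Lieberman, G.J., Ross, S.M., 1980. On the optimal assignment of servers and a repairman. Journal of Applied Probability 17, 577--581.

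\bibitem[Gast et al.(2023)]{ggy}
Gast, N., Gaujal, B., Yan, C., 2023. Exponential asymptotic optimality of Whittle index policy. Queueing Systems 104, 107--150.

\bibitem[Hordijk and Koole(1990)]{hk90}
Hordijk, A., Koole, G., 1990. On the optimality of the generalized shortest queue policy. Probability in the Engineering and Informational Sciences 4, 477--487.

\bibitem[Hordijk and Koole(1992)]{hk92}
Hordijk, A., Koole, G., 1992. On the assignment of customers to parallel queues. Probability in the Engineering and Informational Sciences 6, 495--511.

\bibitem[Liu and Ying(2025)]{ly}
Liu, X., Ying, L., 2025. Zero-waiting load balancing with heterogeneous servers in heavy traffic. arXiv:2509.23918.

\bibitem[Ni\~no-Mora(2002)]{nm02}
Ni\~no-Mora, J., 2002. Dynamic allocation indices for restless projects and queueing admission control: a polyhedral approach. Mathematical Programming 93, 361--413.

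\bibitem[Ni\~no-Mora(2012)]{nm12}
Ni\~no-Mora, J., 2012. Towards minimum loss job routing to parallel heterogeneous multiserver queues via index policies. European Journal of Operational Research 220, 705--715.

\bibitem[Pang et al.(2007)]{ptw}
Pang, G., Talreja, R., Whitt, W., 2007. Martingale proofs of many-server heavy-traffic limits for Markovian queues. Probability Surveys 4, 193--267.

\bibitem[Puterman(1994)]{puterman}
Puterman, M.L., 1994. Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley, New York.

\bibitem[Seth(1977)]{seth}
Seth, K., 1977. Optimal service policies, just after idle periods, in two-server heterogeneous queuing systems. Operations Research 25, 356--360.

\bibitem[Weber and Weiss(1990)]{ww}
Weber, R.R., Weiss, G., 1990. On an index policy for restless bandits. Journal of Applied Probability 27, 637--648.

\bibitem[Weng et al.(2020)]{wzs}
Weng, W., Zhou, X., Srikant, R., 2020. Optimal load balancing in bipartite graphs. arXiv:2008.08830.

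\bibitem[Whittle(1988)]{whittle}
Whittle, P., 1988. Restless bandits: activity allocation in a changing world. Journal of Applied Probability 25A, 287--298.

\end{thebibliography}
\end{document}
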